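# The Minimax Sample Complexity of Bisimulation Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisimulation metrics compare two states of a Markov decision process through an optimal transport problem that is repeated at every future step. In practice they must be estimated from sampled transitions, and the number of samples this requires has remained open. We determine it up to logarithmic factors. With $n$ states, effective horizon $H=(1-\gamma)^{-1}$ and accuracy $\varepsilon$, the on-policy metric takes $n^2H^3/\varepsilon^2$ calls to a generative model. Comparing two Markov chains from passive sample streams takes $n^2H^{7/2}/\varepsilon^2$ transitions when $\log n\lesssim\sqrt H\lesssim n$. The metric of a controlled process with $A\ge2$ actions takes $n^2AH^4/\varepsilon^2$ calls. The plug-in estimator attains all three rates. The first two improve on the horizon dependence $H^4$ of earlier analyses. They rest on a new inequality for a kernel mean embedding of the occupancy measure of a Markov chain, which we prove by conditioning two copies of the chain on a common noise.

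## 1 Introduction

Measuring the similarity of two states by the similarity of their futures is a standard device in verification [1], state abstraction [2], representation learning [3, 4] and graph comparison [5]. Its usual formalisation is the *bisimulation metric*, which is also an optimal transport distance between stochastic processes [6]. Much is known about computing this metric from a given model. Its statistical cost is far less well understood.

For value functions the corresponding question has a classical answer. With $n$ states, $A$ actions and horizon $H$, a direct perturbation argument gives $nAH^4/\varepsilon^2$ samples. The law of total variance improves this to the optimal $nAH^3/\varepsilon^2$, and the power of $H$ is the same for evaluation and for control [7]. What is the analogous result for bisimulation metrics?

The variance argument does not carry over. Two copies of a state can be coupled so that their distance is always zero. There is then no variance, yet a small change to one of the transition laws changes the distance at first order. The size of this change depends on whether two trajectories that have been separated can be brought back together.

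We encode this information in a kernel on states (Sec. 3.1) and show that every occupancy measure has a small mean embedding for it (Sec. 3.2). This gives a deterministic stability bound for bisimulation metrics that needs no mixing assumption (Sec. 3.3). We then derive the following rates, each with a matching lower bound (Sec. 4). Logarithmic factors are omitted.

| Setting | Direct perturbation bound | Minimax rate |
|---|---|---|
| On-policy, generative model | $n^2H^4/\varepsilon^2$ | $n^2H^3/\varepsilon^2$ |
| Two chains, sample streams, $\log n\lesssim\sqrt H\lesssim n$ | $n^2H^4/\varepsilon^2$ | $n^2H^{7/2}/\varepsilon^2$ |
| Control with $A\ge2$, generative model | $n^2AH^4/\varepsilon^2$ | $n^2AH^4/\varepsilon^2$ |

In contrast with value functions, control costs an extra factor of $H$.

### 1.1 Related work

Bisimulation metrics were introduced for labelled Markov processes in [1] and for decision processes in [2]. The on-policy version is due to [3]. Replacing transition laws by empirical measures was proposed in [8]. The closest quantitative results we know are [9], which analyses the plug-in estimator, and [10], which introduces the sample stream model together with a stochastic primal–dual algorithm. In our normalisation, both guarantees are of order $n^3H^4/\varepsilon^2$ for a single action. We regard the middle column of the table as folklore. We are not aware of an earlier general bound with a power of $H$ below four, or of a matching lower bound.

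Another line of work avoids optimal couplings by using the independent coupling [11], which leads to a kernel on states [12]. This changes the quantity being estimated. We keep the original metric and use kernels only in the analysis. For couplings that must agree at *all* times, the adapted Pinsker inequality [13] loses the square root of the horizon compared with the usual one. Our gain comes from letting trajectories separate and meet again.

Several tools in our proofs are established. Mean embeddings of a process conditioned on a filtration appear in [14]; we condition on the filtration of an auxiliary noise. Copies of a chain that are independent given a common noise are the two-point motions of [15]. The noise we use is correlated sampling [16, 17]. Our lower bounds use moment matching, as developed for nonsmooth functionals [18], distance estimation [19] and tolerant testing [20]. Lemma 3 below is a version of those arguments. The new ingredients are Thms. 1 and 2 and the hard instances that give the powers of $H$.

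## 2 Preliminaries

The state space $S$ has $n\ge2$ elements and there are $A$ actions. We fix $\gamma\in[1/2,1)$ and put $H=(1-\gamma)^{-1}$. A transition kernel $P$ assigns a law $P_{x,a}=P(\cdot\mid x,a)$ on $S$ to each state and action. When $A=1$ we drop the action and call $P$ a *chain*. The *occupancy measure* of a chain started at $z$ is
$$\pi_z=(1-\gamma)\sum_{t\ge0}\gamma^tP^t(z,\cdot).$$
We write $\mathrm{TV}$ for total variation distance and $C$ for absolute constants, which may change between occurrences.

### 2.1 Bisimulation metrics

For $f:S\times S\to\mathbb R$, let $W_f(\mu,\nu)$ be the minimum of $\mathbb Ef(X,Y)$ over couplings of $\mu$ and $\nu$. Given kernels $P,Q$ and a cost $c(x,y,a)\in[0,1]$, let $d_{P,Q}$ be the solution of
$$d(x,y)=\max_a\big\{c(x,y,a)+\gamma\,W_d(P_{x,a},Q_{y,a})\big\}.\tag{1}$$
The right side is a $\gamma$-contraction. The solution is therefore unique, lies in $[0,H]$, and is the limit of iteration from zero.

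For a reward $r$ with values in $[0,1]$ and $c(x,y,a)=|r(x,a)-r(y,a)|$, the function $d_P=d_{P,P}$ is the *bisimulation metric*. It dominates differences of optimal values [2]:
$$|V(x)-V(y)|\le d_P(x,y).\tag{2}$$
The *on-policy* metric is the case $A=1$, applied to the chain induced by a policy. In that case $d_{P,Q}(x,y)$ equals $\mathbb E\sum_t\gamma^tc(X_t,Y_t)$ for the pair process that starts at $(x,y)$ and uses an optimal coupling from (1) at each step.

Our upper bounds hold for every cost. Our lower bounds use only costs given by a reward.

### 2.2 The coupling distance

Let $e_{P,Q}$ be $(1-\gamma)$ times the solution of (1) for the cost $\mathbf 1\{x\ne y\}$. It takes values in $[0,1]$ and satisfies $e_{P,Q}(x,y)=e_{Q,P}(y,x)$. For chains, it is the discounted fraction of time that optimally coupled trajectories spend apart. Put
$$\Delta(P,Q)=\max_xe_{P,Q}(x,x).$$

**Lemma 1.** *For all kernels, costs and states,*
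$$e_{P,R}(x,z)\le e_{P,Q}(x,y)+e_{Q,R}(y,z),\tag{3}$$
$$|d_{P,Q}(x,y)-d_{P',Q'}(x,y)|\le He_{P,P'}(x,x)+He_{Q,Q'}(y,y),\tag{4}$$
$$\Delta(P,Q)\le H\max_{x,a}\mathrm{TV}(P_{x,a},Q_{x,a}).\tag{5}$$
*For chains, with $\pi_z$ the occupancy measure of $P$,*
$$e_{P,Q}(z,z)\le H\sum_x\pi_z(x)\,\mathrm{TV}(P_x,Q_x).\tag{6}$$

The proofs of this and all later statements are collected in the Appendix. By the lemma, $e_{P,P}$ is a pseudometric on states and $\Delta$ is a pseudometric on kernels.

### 2.3 Sampling models

Rewards are known and transitions are unknown. With a *generative model*, an algorithm adaptively chooses pairs $(x,a)$ and receives independent draws from $P_{x,a}$. Let $N_{\rm gen}(n,A,\gamma,\varepsilon)$ be the smallest budget of calls with which some algorithm, for every $r$ and $P$, returns $\hat d$ satisfying $\|\hat d-d_P\|_\infty\le\varepsilon$ with probability at least $2/3$.

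In the *stream model* [10] there are two chains $P,Q$ on $S$, with known initial states $z,z'$. The algorithm receives $N$ independent transitions $(X,X')$ with $X\sim\pi_z$ and $X'\sim P_X$, and likewise $N$ transitions of $Q$. Let $N_{\rm str}(n,\gamma,\varepsilon)$ be the smallest $N$ for which $d_{P,Q}(z,z')$ can always be estimated within $\varepsilon$ with probability at least $2/3$.

In both models $\hat P$ denotes the empirical kernel, with arbitrary rows at unobserved states. The *plug-in estimator* solves (1) with empirical kernels. We assume $\varepsilon\le H$ throughout.

## 3 Kernel mean embeddings of occupancy measures

In this section $P$ is a chain and $e=e_{P,P}$.

### 3.1 A kernel for the cost of a wrong transition

Bound (6) charges every wrong transition as though its effect lasted forever. A finer charge for a wrong transition from $x$ to $s$ is
$$g_x(s)=\sum_{s'}P(s'\mid x)\,e(s,s')\in[0,1],$$
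the mean distance from $s$ to a successor of $x$. Define a feature map into $\mathcal H=L^2(S\times[0,1])$, with counting measure on $S$, by
$$\Phi(x)(s,v)=g_x(s)\,\mathbf 1\{v\le P(s\mid x)\}.$$
Its kernel is
$$K(x,y)=\langle\Phi(x),\Phi(y)\rangle=\sum_s\min\{P(s\mid x),P(s\mid y)\}\,g_x(s)g_y(s).$$
Thus $K(x,y)$ is large when $x$ and $y$ share successors at which an error is expensive. Shared successors also give trajectories a chance to meet, which makes errors cheap. The next result quantifies this tension.

### 3.2 Conditioning on a common noise

**Theorem 1.** *For every chain and every initial state $z$,*
$$\Big\|\sum_x\pi_z(x)\Phi(x)\Big\|_{\mathcal H}^2\le\frac{6}{\gamma H}.$$

The trivial bound is $1$. To gain the factor $H$, we construct a filtration $(\mathcal G_t)$ of common noise and two copies $X,Y$ of the chain that are independent and identically distributed given this noise. Then
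$$\|\mathbb E\Phi(X_t)\|^2\le\mathbb E\big\|\mathbb E[\Phi(X_t)\mid\mathcal G_t]\big\|^2=\mathbb EK(X_t,Y_t).\tag{7}$$
At each step the copies either move independently or use a shared random map that encourages them to meet. For this mixture, $K(X_t,Y_t)$ is controlled by the expected increase of the bounded quantity $e(X_t,Y_t)^2$. The discounted sum of (7) therefore telescopes.

### 3.3 Stability of bisimulation metrics

The sampling error in an entry $P(s\mid x)$ is proportional to its square root. Thm. 1 controls the total effect of errors of this shape.

**Lemma 2.** *For every chain and every $z$,*
$$\gamma H\sum_x\pi_z(x)\sum_s\sqrt{P(s\mid x)}\,g_x(s)\le3\sqrt{nH\ln(nH)}.$$

Since the lemma holds for every chain, it can be applied along the whole segment joining two chains.

**Theorem 2.** *Let $P,Q$ be chains and let $\eta=\max_{x,s}\big|\sqrt{P(s\mid x)}-\sqrt{Q(s\mid x)}\big|$. Then*
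$$\Delta(P,Q)\le12\,\eta\sqrt{nH\ln(nH)}.$$
*Consequently, for every cost, $\|d_P-d_Q\|_\infty\le24\,\eta\sqrt{nH^3\ln(nH)}$.*

For comparison, (5) gives only $\Delta(P,Q)\le\eta H\sqrt n$. Thm. 2 does not require $\eta$ to be small, so the sample bounds below have no burn-in term.

## 4 Applications

In the lower bounds below, $n$ exceeds an absolute constant and $\varepsilon\le H/(\ln n)^{11}$. We have not optimised the logarithms.

### 4.1 On-policy metrics from a generative model

**Theorem 3.** *Let $A=1$ and draw $m$ successors of every state. With probability at least $1-\delta$,*
$$\|d_{\hat P}-d_P\|_\infty\le24\sqrt{\frac{nH^3\ln(nH)\ln(2n^2/\delta)}{m}}$$
*simultaneously for all costs. Moreover,*
$$\frac{n^2H^3}{\varepsilon^2(\ln n)^{21}}\le N_{\rm gen}(n,1,\gamma,\varepsilon)\le C\,\frac{n^2H^3\ln^2(nH)}{\varepsilon^2}.$$

The on-policy metric thus has the same horizon dependence as a value function, and costs an extra factor of $n$.

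### 4.2 Comparing Markov chains from sample streams

**Theorem 4.** *The plug-in estimator gives*
$$N_{\rm str}(n,\gamma,\varepsilon)\le C\,\frac{n^2H^{7/2}\ln^2(nH)}{\varepsilon^2}.$$
*If $2\ln n\le\sqrt H\le n/20$, then*
$$N_{\rm str}(n,\gamma,\varepsilon)\ge\frac{n^2H^{7/2}}{\varepsilon^2(\ln n)^{21}}.$$

The fractional exponent comes from chains that make an uncertain transition about once every $\sqrt H$ steps. Such transitions are rare in the stream. An error in one of them can put two trajectories out of phase for about $H$ steps.

### 4.3 Bisimulation metrics for control

**Theorem 5.** *For every $A\ge2$,*
$$\frac{n^2AH^4}{\varepsilon^2(\ln n)^{21}}\le N_{\rm gen}(n,A,\gamma,\varepsilon)\le C\,\frac{nA(n+\ln A)H^4}{\varepsilon^2}.$$
*The upper bound is attained by the plug-in estimator.*

The maximising action in (1) may depend on both states. It can repeat an uncertain transition until the trajectories separate, and then make the separation permanent. For this reason Thm. 2 does not extend to two actions.

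## 5 Conclusion

We determined the minimax sample complexity of bisimulation metrics, up to logarithmic factors, in three settings. The dependence on the number of states is quadratic in all of them, and the powers of the horizon are $3$, $7/2$ and $4$. The plug-in estimator is nearly optimal in each case. For Markov chains, an inequality for a kernel mean embedding plays the role that the law of total variance plays for value functions.

## 6 Future work

The logarithmic gaps remain open, as does the exact rate for streams when $n$ is much smaller than $\sqrt H$. Our generative lower bounds concern the whole metric. Estimating the distance of one prescribed pair, or only testing whether it is zero, may be cheaper. It would also be useful to have a version of Thm. 2 for continuous state spaces, with $n$ replaced by a measure of the complexity of the transition laws.

## References

[1] J. Desharnais, V. Gupta, R. Jagadeesan, P. Panangaden. Metrics for labelled Markov processes. *Theoretical Computer Science*, 2004.

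[2] N. Ferns, P. Panangaden, D. Precup. Metrics for finite Markov decision processes. *UAI*, 2004.

[3] P. S. Castro. Scalable methods for computing state similarity in deterministic Markov decision processes. *AAAI*, 2020.

[4] A. Zhang, R. McAllister, R. Calandra, Y. Gal, S. Levine. Learning invariant representations for reinforcement learning without reconstruction. *ICLR*, 2021.

[5] T. Brugère, Z. Wan, Y. Wang. Distances for Markov chains, and their differentiation. *ALT*, 2024.

[6] S. Calo, A. Jonsson, G. Neu, L. Schwartz, J. Segovia-Aguas. Bisimulation metrics are optimal transport distances, and can be computed efficiently. *NeurIPS*, 2024.

[7] M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[8] N. Ferns, P. S. Castro, D. Precup, P. Panangaden. Methods for computing state similarity in Markov decision processes. *UAI*, 2006.

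[9] Z. Tao, W. Xu, X. You. A generalized bisimulation metric of state similarity between Markov decision processes: from theoretical propositions to applications. 2025.

[10] S. Calo, A. Jonsson, G. Neu, L. Schwartz, J. Segovia-Aguas. Distances for Markov chains from sample streams. 2025.

[11] P. S. Castro, T. Kastner, P. Panangaden, M. Rowland. MICo: improved representations via sampling-based state similarity for Markov decision processes. *NeurIPS*, 2021.

[12] P. S. Castro, T. Kastner, P. Panangaden, M. Rowland. A kernel perspective on behavioural metrics for Markov decision processes. *TMLR*, 2023. arXiv:2310.19804.

[13] M. Beiglböck, M. Zona. Pinsker's inequality for adapted total variation. 2025.

[14] C. Salvi, M. Lemercier, C. Liu, B. Horvath, T. Damoulas, T. Lyons. Higher order kernel mean embeddings to capture filtrations of stochastic processes. *NeurIPS*, 2021.

[15] Y. Le Jan, O. Raimond. Flows, coalescence and noise. *Annals of Probability*, 2004.

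[16] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 2002.

[17] T. Holenstein. Parallel repetition: simplifications and the no-signaling case. *STOC*, 2007.

[18] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[19] J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.

[20] C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

# Appendix

Part A proves the deterministic results of Secs. 2 and 3. Part B proves the upper bounds of Sec. 4, and Part C the lower bounds.

## A Proofs of the deterministic results

### A.1 Proof of Lemma 1

We first show
$$d_{P,R}(x,z)\le He_{P,Q}(x,y)+d_{Q,R}(y,z).\tag{8}$$
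The three functions $d_{P,R}$, $He_{P,Q}$ and $d_{Q,R}$ are limits of the iteration (1) from zero. Suppose their iterates satisfy (8) at one stage, and fix an action $a$. Glue an optimal coupling of $(P_{x,a},Q_{y,a})$ and one of $(Q_{y,a},R_{z,a})$ along their common marginal. This shows that the three transport terms satisfy the same inequality. Also $c(x,z,a)\le\mathbf 1\{x\ne y\}+c(y,z,a)$. Adding these and maximising over $a$ gives (8) at the next stage.

The cost $\mathbf 1\{x\ne y\}$ gives (3). Taking $y=x$ in (8) and exchanging $P$ and $Q$ bounds the effect of changing the first kernel. The same argument applies to the second kernel, which proves (4).

Put $D(x)=e_{P,Q}(x,x)$. A maximal coupling and the bound $e_{P,Q}\le1$ give
$$D(x)\le\gamma\max_a\Big\{\mathrm{TV}(P_{x,a},Q_{x,a})+\sum_sP(s\mid x,a)D(s)\Big\}.$$
Maximising over $x$ gives (5). When $A=1$, iterating gives (6). ∎

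### A.2 Proof of Theorem 1

**Two couplings.** Fix $x,y$ and write
$$W=W_e(P_x,P_y),\qquad o=\sum_s\min\{P(s\mid x),P(s\mid y)\}.$$
Every coupling $(X',Y')$ of $P_x$ and $P_y$ has $\mathbb Ee(X',Y')\ge W$. Hence
$$\mathbb E\big(e(X',Y')-W\big)^2\le\mathbb Ee(X',Y')^2-W^2.\tag{9}$$

Let $I$ be the left side of (9) for the independent coupling. Jensen's inequality, conditionally on $X'$ or on $Y'$, gives
$$\sum_sP(s\mid x)\big(g_y(s)-W\big)^2\le I,\qquad\sum_sP(s\mid y)\big(g_x(s)-W\big)^2\le I.\tag{10}$$

Next draw independent uniform points $(s_i,v_i)_{i\ge1}$ in $S\times[0,1]$. For each state $x'$, let $F(x')$ be the first $s_i$ with $v_i\le P(s_i\mid x')$. Then $F(x')\sim P_{x'}$. The first point accepted for $x$ or for $y$ is accepted for both with probability $o/(2-o)\ge o/2$. On that event $e(F(x),F(y))=0$. If $J$ is the left side of (9) for the coupling $(F(x),F(y))$, it follows that
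$$oW^2\le2J.\tag{11}$$

For all real $a,b$ we have $ab\le(a-W)^2+(b-W)^2+2W^2$. Apply this to $g_x(s)g_y(s)$ and use (10) and (11):
$$K(x,y)\le2I+2oW^2\le6\big(\tfrac13I+\tfrac23J\big).$$
Let $(X',Y')$ follow the independent coupling with probability $1/3$ and the shared map with probability $2/3$. By (9),
$$K(x,y)\le6\big(\mathbb Ee(X',Y')^2-W^2\big).$$
Equation (1) gives $e(x,y)\le1-\gamma+\gamma W$, so $e(x,y)^2\le1-\gamma+\gamma W^2$ by convexity. Therefore
$$\gamma K(x,y)\le6\big(\gamma\,\mathbb Ee(X',Y')^2-e(x,y)^2+1-\gamma\big).\tag{12}$$

**The common noise.** Start at $X_0=Y_0=z$. At each step draw a fresh map $F$ and a coin with success probability $2/3$. On success, apply $F$ to both states. Otherwise, move each state according to $P$ with its own private randomness. Let $\mathcal G_t$ be generated by the maps and coins of the first $t$ steps.

Each process is a chain with kernel $P$. The variables $X_t$ and $Y_t$ are the same function of the common noise and of two independent, identically distributed private noises. They are thus independent and identically distributed given $\mathcal G_t$, which proves (7).

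**Summation.** Apply (12) at $(X_t,Y_t)$, take expectations, multiply by $\gamma^t$ and sum over $t\ge0$. The squared distances telescope to $-e(z,z)^2=0$, so
$$\gamma\sum_t\gamma^t\,\mathbb EK(X_t,Y_t)\le6.$$
By convexity of the squared norm and (7),
$$\Big\|\sum_x\pi_z(x)\Phi(x)\Big\|^2\le(1-\gamma)\sum_t\gamma^t\|\mathbb E\Phi(X_t)\|^2\le\frac6{\gamma H}.\qquad∎$$

### A.3 Proof of Lemma 2

Let $f=\sum_x\pi_z(x)\Phi(x)$, so that $0\le f\le1$. Since $\sqrt p=\int_0^p(2\sqrt v)^{-1}dv$,
$$\sum_x\pi_z(x)\sum_s\sqrt{P(s\mid x)}\,g_x(s)=\sum_s\int_0^1\frac{f(s,v)}{2\sqrt v}\,dv.$$
The range $v\le1/(nH)$ contributes at most $\sqrt{n/H}$. By Cauchy–Schwarz, the remaining range contributes at most $\frac12\|f\|\sqrt{n\ln(nH)}$. Multiplying by $\gamma H$ and using Thm. 1 gives the bound
$$\sqrt{nH}\,\Big(1+\sqrt{\tfrac32\ln(nH)}\Big)\le3\sqrt{nH\ln(nH)}.\qquad∎$$

### A.4 Proof of Theorem 2

Put $\Lambda=3\sqrt{nH\ln(nH)}$.

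**A local bound.** Suppose two chains satisfy $|P-Q|\le\kappa\sqrt P$ entrywise and $\max_x\mathrm{TV}(P_x,Q_x)\le\theta$. We claim that
$$\Delta(P,Q)\le\kappa\Lambda+H^2\theta^2.\tag{13}$$
Let $D(x)=e_{P,Q}(x,x)$, and let $e$ and $g$ be those of $P$. By (3),
$$e_{P,Q}(s,s')\le e(s,s')+D(s')\le\mathbf 1\{s\ne s'\}\big(g_x(s)+g_x(s')\big)+D(s').$$
Integrating against a maximal coupling of $P_x$ and $Q_x$ gives
$$D(x)\le\gamma\sum_s|P(s\mid x)-Q(s\mid x)|\,g_x(s)+\gamma\,(QD)(x).$$
By (5) we have $0\le D\le H\theta$, so $QD\le PD+H\theta^2$. Substituting and iterating yields
$$D(z)\le\kappa\gamma H\sum_x\pi_z(x)\sum_s\sqrt{P(s\mid x)}\,g_x(s)+H^2\theta^2.$$
Lemma 2 now gives (13).

**Interpolation.** For arbitrary chains $P,Q$, put $P^{(j)}=P+\frac jM(Q-P)$ for $0\le j\le M$. For $1\le j\le M-1$, entrywise,
$$|P^{(j+1)}-P^{(j)}|\le\frac\eta M\big(\sqrt P+\sqrt Q\big)\le\kappa_j\sqrt{P^{(j)}},\qquad\kappa_j=\frac\eta M\Big(\sqrt{\tfrac M{M-j}}+\sqrt{\tfrac Mj}\Big).$$
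We have $\sum_j\kappa_j\le4\eta$, and corresponding rows of consecutive chains are within $1/M$ in total variation. Use (5) for the first step, (13) for the other steps, and the triangle inequality:
$$\Delta(P,Q)\le\frac HM+4\eta\Lambda+\frac{H^2}M.$$
Let $M\to\infty$. The second assertion follows from (4). ∎

## B Proofs of the upper bounds

Let $\hat p$ be the mean of $m$ independent Bernoulli($p$) variables. Chernoff's bound and the inequality $\mathrm{KL}(\mathrm{Ber}(p')\,\|\,\mathrm{Ber}(p))\ge(\sqrt{p'}-\sqrt p)^2$ give
$$\mathbb P\big(|\sqrt{\hat p}-\sqrt p|>\eta\big)\le2\exp(-m\eta^2).\tag{14}$$

**Theorem 3.** Apply (14) to all $n^2$ entries with $\eta^2=\ln(2n^2/\delta)/m$, and use Thm. 2. The total number of calls is $nm$. ∎

**Theorem 4.** Take $N$ at least as large as the stated upper bound. Call $x$ *frequent* if $\pi_z(x)\ge1/(n\sqrt H)$ and *rare* otherwise. Let $P'$ have the rows of $\hat P$ at rare states and those of $P$ at frequent states. By (3),
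$$e_{P,\hat P}(z,z)\le e_{P,P'}(z,z)+\Delta(P',\hat P).$$

Let $N_x\sim\mathrm{Bin}(N,\pi_z(x))$ count the transitions from $x$. Given these counts, the successors of each $x$ are independent draws from $P_x$. Cauchy–Schwarz gives $\mathbb E[\mathrm{TV}(P_x,\hat P_x)\mid N_x]\le\sqrt{n/(N_x+1)}$, which also holds when $N_x=0$. Moreover $\mathbb E(N_x+1)^{-1}\le1/(N\pi_z(x))$. By (6),
$$\mathbb E\,e_{P,P'}(z,z)\le H\sqrt{\frac nN}\sum_{x\text{ rare}}\sqrt{\pi_z(x)}\le\frac{nH^{3/4}}{\sqrt N}.$$

Since $\varepsilon\le H$, we have $N\ge Cn\sqrt H\ln n$. By Chernoff's bound, with probability at least $0.99$ every frequent state has $N_x\ge N/(2n\sqrt H)$. Given such counts, (14) shows that with probability at least $0.99$ all entries of $\sqrt{P'}$ and $\sqrt{\hat P}$ differ by at most $C(n\sqrt H\ln n/N)^{1/2}$. Thm. 2 then gives
$$\Delta(P',\hat P)\le\frac{CnH^{3/4}\ln(nH)}{\sqrt N}.$$
With Markov's inequality for the first term, $e_{P,\hat P}(z,z)$ obeys a bound of the same form with probability at least $0.9$. Repeat the argument for $Q$ and apply (4). With probability at least $0.8$, the error is at most $CnH^{7/4}\ln(nH)/\sqrt N$, which is at most $\varepsilon$ when the constant in the theorem is large enough. ∎

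**Theorem 5.** Draw $m$ successors of each pair $(x,a)$. Apply Hoeffding's inequality with a union bound over all rows and all subsets of $S$. With probability at least $2/3$,
$$\max_{x,a}\mathrm{TV}(P_{x,a},\hat P_{x,a})\le\sqrt{\frac{n+\ln(3nA)}{2m}}.$$
By (4) and (5), the error is at most $2H^2$ times this quantity. The total number of calls is $nAm$. ∎

## C Proofs of the lower bounds

Let $q=2^{k-1}$ be the largest power of two not exceeding $n/10$. Then $q>n/20$, $k\le\log_2n$, and $k$ is large. Each construction uses at most $n$ states and is padded with isolated absorbing states.

A *word* is an element of $\{0,1\}^k$. We also index the $2q$ words as $(j,\pm)$ with $1\le j\le q$. For $\lambda\in(0,1]$ and $u\in[-1,1]^q$, define a law on words and its distance from uniform by
$$\mu_u(j,\pm)=\frac{1\pm\lambda u_j}{2q},\qquad t(u)=\mathrm{TV}(\mu_u,\mu_0)=\frac{\lambda\|u\|_1}{2q}.$$

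### C.1 Two priors that are hard to distinguish

**Lemma 3.** *Let $t_1=\lambda k^{-7}/4$. For large $k$ there are priors $\Pi_0,\Pi_1$ on $[-1,1]^q$ with the following properties.*

1. *Almost surely, $t(u)\le t_1/k^4$ under $\Pi_0$ and $t(u)\ge t_1$ under $\Pi_1$.*
2. *Let $p\in(0,1]$ and $m\le q/(p\lambda^2)$. Draw $u$ from one of the priors, and then $m$ independent samples from $(1-p)\delta_*+p\mu_u$, where $*$ is an extra symbol. The two resulting laws of the samples are within $1/(10q)$ in total variation.*

*Proof.* Put $\alpha=k^{-7}$ and $L=3k$. The Markov brothers' inequality states that a polynomial $f$ of degree at most $L$ satisfies $\|f'\|_\infty\le2L^2\|f\|_\infty$ on $[0,1]$. On these polynomials, the functional $f\mapsto f(\alpha^2)-f(0)$ therefore has norm at most $2\alpha^2L^2$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\chi_+-\chi_-$ on $[0,1]$ of at most that norm. It vanishes on constants, so $\chi_+$ and $\chi_-$ have the same mass $\zeta\le\alpha^2L^2=9\alpha k^{-5}$.

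Let $\nu_0$ and $\nu_1$ be the laws of $\pm\sqrt y$ with a fair sign, where $y$ has law
$$\frac{\delta_0+\chi_+}{1+\zeta}\qquad\text{and}\qquad\frac{\delta_{\alpha^2}+\chi_-}{1+\zeta}$$
respectively. Their moments agree up to order $L$. The mean absolute value is at most $9\alpha k^{-5}$ under $\nu_0$ and at least $3\alpha/4$ under $\nu_1$.

First consider the priors $\nu_0^{\otimes q}$ and $\nu_1^{\otimes q}$. Condition on which samples equal $*$ and on the index $j$ of each other sample. The law of this information does not depend on $u$. Given it, the signs belonging to different indices are independent. Under $\nu\in\{\nu_0,\nu_1\}$, the $N_j$ signs $\xi_i$ with index $j$ have density
$$\int\prod_i(1+\lambda v\xi_i)\,\nu(dv)=\sum_{T\subseteq[N_j]}\lambda^{|T|}\Big(\int v^{|T|}\,\nu(dv)\Big)\prod_{i\in T}\xi_i$$
with respect to uniform signs. By Parseval's identity, the two laws of these signs are within
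$$\Big(\sum_{l>L}\binom{N_j}l\lambda^{2l}\Big)^{1/2}$$
in total variation. We have $\mathbb E\binom{N_j}l\le(mp/q)^l/l!$. The expected bound is thus at most $(\sum_{l>L}1/l!)^{1/2}\le2^{-L}$. Summing over $j$ gives $q2^{-L}\le1/(20q)$.

Finally, let $\Pi_0$ be $\nu_0^{\otimes q}$ conditioned on $\|u\|_1/q\le10\alpha k^{-5}$, and let $\Pi_1$ be $\nu_1^{\otimes q}$ conditioned on $\|u\|_1/q\ge\alpha/2$. These satisfy property 1 for $k\ge20$. By Hoeffding's inequality, each conditioning removes mass at most $\exp(-2qk^{-24})\le1/(40q)$. Property 2 follows. ∎

### C.2 Three hard families

Each family has unknown rows built from laws $\mu_u$, a scale $B\ge H$, and distances $\rho$ to be estimated. With $\beta=1/12800$, we verify two properties:

- **(U)** If all unknown rows have $t(u)\le t$, then $\rho\le2Bt$.
- **(L)** If the rows relevant to $\rho$ have $t(u)\ge t$, where $t\le H/B$, then $\rho\ge\beta Bt/k^3$.

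The first two families contain absorbing states $(i,b)$, for $1\le i\le k$ and $b\in\{0,1\}$, with reward $(2i-1+b)/(8k)\le1/4$. Words have reward zero. To *commit* from a word $w$ means to move to $(i,w_i)$ with $i$ uniform. Distinct absorbing states are at distance at least $H/(8k)$, and the commitment laws of distinct words differ by at least $1/k$ in total variation. Distinct words that commit under the same action are therefore at distance at least
$$\sigma=\frac H{16k^2}.$$

#### Family 1: one action, $B=H$

Words commit. There are source states $x_0,\dots,x_q$ with reward one. State $x_i$ stays in place with probability $\gamma$ and otherwise moves to a word drawn from $\mu_{u^i}$, where $u^0=0$. For $i\ge1$, let $\rho=d_P(x_i,x_0)$. The relevant row is that of $x_i$.

Couple staying with staying, and couple the words maximally. This gives $\rho\le\gamma(\gamma\rho+(1-\gamma)Ht)$, hence $\rho\le Ht$ and (U).

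For (L), sources have value at least $1/(1-\gamma^2)\ge H/2$, and words have value at most $H/4$. By (2), a source and a word are at distance at least $H/4\ge\sigma$. Any coupling of the two rows puts mass at most $\gamma$ on $(x_i,x_0)$ and at most $(1-\gamma)(1-t)$ on pairs of equal words. All other pairs cost at least $\sigma$. If $\rho\le\sigma$, it follows that
$$\rho\ge\gamma\big(\gamma\rho+(1-\gamma)t\sigma\big).$$
Hence $\rho\ge t\sigma/3=Ht/(48k^2)$. This also holds if $\rho>\sigma$, which proves (L).

#### Family 2: $A\ge2$ actions, $B=H^2$

Take a binary tree of depth $k-1$ with leaves $x_1,\dots,x_q$. At an internal node, action 1 leads to the left child and every other action to the right child. At $x_i$, action $a$ leads to a word drawn from $\mu_{u^{i,a}}$. At a word, action 1 commits and every other action returns to the root.

Add a primed copy of the tree and the words, in which all vectors $u$ are zero. The two copies share the absorbing states, and all other rewards are zero. Let $\rho=\rho_i=d_P(x_i,x_i')$ and $\bar\rho=\max_i\rho_i$. Any single row $(x_i,a)$ may serve as the relevant row.

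The two roots are at distance $\gamma^{k-1}\bar\rho$. A word and its copy are therefore at distance $\gamma^k\bar\rho$. A word and the copy of a different word are at distance at least $\max\{\sigma,\gamma^k\bar\rho\}$.

Maximal couplings give $\bar\rho\le\gamma^{k+1}\bar\rho+Ht$. Hence $\bar\rho\le H^2t$, which proves (U).

If $t(u^{i,a})\ge t$, every coupling under action $a$ puts mass at least $t$ on pairs of different words. Thus
$$\rho_i\ge\gamma\big((1-t)\gamma^k\rho_i+t\sigma\big).$$
For $t\le1/H$ we have $1-\gamma^{k+1}(1-t)\le(k+2)/H$. This gives $\rho_i\ge H^2t/(64k^3)$ and proves (L).

#### Family 3: streams, $B=H^2/\tau$

Assume $2\ln n\le\sqrt H\le n/20$. Choose a multiple $\tau$ of $k$ in $[3\sqrt H,4\sqrt H]$. Then $k\le\tau\le H$. The states are *clock states* $1,\dots,3\tau$, *hubs* $h_{i,\pm}$ for $1\le i\le q$, and the words. The chain $P$ moves as follows.

- Clock state $j>1$ moves to $j-1$, and clock state $1$ moves to a uniform hub.
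- Hub $h_{i,\pm}$ moves to a word drawn from $\mu_{\pm u^i}$.
- Word $w$ moves to clock state $\tau+2l-w_{1+(l\bmod k)}$, with $l$ uniform in $\{1,\dots,\tau\}$.

Let $Q$ be the same chain with all $u^i=0$. Both chains start at $z=1$, and $\rho=d_{P,Q}(1,1)$. All hub rows are relevant.

Hubs and words have reward zero. Give the clock states binary rewards such that any two distinct runs of $\lceil\tau/4\rceil$ consecutive clock states differ in at least $\tau/20$ positions. Independent fair rewards have this property with positive probability. Indeed, for two fixed distinct runs the pairs of compared states form a forest, so the disagreements are independent fair bits. Hoeffding's inequality and a union bound over at most $9\tau^2$ pairs of runs then apply, since $\tau$ is large.

Visits to hubs are more than $\tau$ steps apart, so
$$\pi_z(\text{hubs})\le\frac{1-\gamma}{1-\gamma^\tau}\le\frac2\tau.\tag{15}$$
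As $c(x,y)\le\mathbf 1\{x\ne y\}$, we have $\rho\le He_{P,Q}(z,z)$. Then (6) gives $\rho\le2H^2t/\tau$, which is (U).

For (L), define the *level* of a state to be its clock value, "hub" or "word".

*Claim: if $x$ and $y$ have different levels, then $d_{P,Q}(x,y)\ge H/320$.*

Run the optimal coupling from $(x,y)$. Except at a word, the next level is a deterministic and injective function of the current level. The two levels can therefore become equal only when one chain leaves a word. Each such step makes them equal with conditional probability at most $1/\tau$. Up to time $H$, each chain visits at most $H/\tau+1\le2H/\tau$ words. With probability at least $1-4H/\tau^2\ge1/2$, the levels differ throughout this period.

The period contains at least $H/(2\tau)$ disjoint blocks of $\tau$ consecutive times. Within a block, each chain is off the clock during at most one interval, of length at most two. Hence both chains count down during some run of at least $(\tau-4)/3\ge\tau/4$ times. If the levels differ, this run costs at least $\tau/20$. Since $\gamma^H\ge1/4$, the expected discounted cost is at least
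$$\frac12\cdot\frac H{2\tau}\cdot\frac\tau{20}\cdot\frac14=\frac H{320}.$$
This proves the claim.

Now run the optimal coupling from $(1,1)$. Whichever hubs are reached at time 1, the words at time 2 differ with probability at least $t$. Given different words, the clock states at time 3 differ with probability at least $1/k$. Thus $s=\mathbb P(X_3\ne Y_3)\ge t/k$. Since $d_{P,Q}(j,j)=\gamma^{j-1}\rho$ for each clock state $j$, the claim gives
$$\rho\ge\gamma^{3\tau+2}(1-s)\rho+\frac{sH}{2560}.$$
We have $1-\gamma^{3\tau+2}(1-s)\le4\tau/H+s$. For $t\le\tau/H$, it follows that
$$\rho\ge\frac H{2560}\cdot\frac s{4\tau/H+s}\ge\frac{H^2t}{12800\,\tau k}.$$
This proves (L).

### C.3 Reduction to testing

In each family choose
$$t_1=\frac{4k^3\varepsilon}{\beta B},\qquad\lambda=4k^7t_1=\frac{16k^{10}\varepsilon}{\beta B}.$$
For large $n$, the assumption $\varepsilon\le H/(\ln n)^{11}$ ensures $t_1\le\lambda\le H/B\le1$.

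If all unknown vectors come from $\Pi_0$, then (U) gives $\rho\le8\varepsilon/(\beta k)\le\varepsilon$. If the relevant vectors come from $\Pi_1$, then (L) gives $\rho\ge4\varepsilon$. An $\varepsilon$-accurate estimate is at most $2\varepsilon$ in the first case and at least $3\varepsilon$ in the second.

**Theorems 3 and 5.** Family 1 has $R=q$ unknown rows, each of the form in Lemma 3 with $p=1/H$. Family 2 has $R=qA$ such rows with $p=1$. Suppose an algorithm succeeds with $T$ calls.

Under the null hypothesis, draw all $R$ vectors independently from $\Pi_0$. Some row is queried at most $T/R$ times in expectation. Put $m=\lfloor10T/R\rfloor$. Under the alternative, draw the vector of that row from $\Pi_1$ instead.

Consider the event that this row is queried at most $m$ times and that the estimate of its distance $\rho$ is at most $2\varepsilon$. It has probability at least $2/3-1/10$ under the null and at most $1/3$ under the alternative. It is determined by the first $m$ draws from the row, together with independent variables whose law is the same under both hypotheses. The two probabilities differ by more than $1/(10q)$, so Lemma 3 forces $m>q/(p\lambda^2)$. Therefore
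$$T>\frac{Rq}{10p\lambda^2}.$$
This is at least $n^2H^3/(Ck^{20}\varepsilon^2)$ for Family 1 and $n^2AH^4/(Ck^{20}\varepsilon^2)$ for Family 2. For large $n$ we have $Ck^{20}\le(\ln n)^{21}$. ∎

**Theorem 4.** In Family 3, draw all $u^i$ independently from $\Pi_0$ under the null and from $\Pi_1$ under the alternative. Hubs are entered uniformly, and their rows average to $\mu_0$. The occupancy measure $\pi_z$ therefore does not depend on the vectors $u^i$. Neither does the stream of $Q$.

By (15), a sampled transition starts in $\{h_{i,+},h_{i,-}\}$ with probability $p\le2/(\tau q)$. Given this event, the sign of the hub is fair. Flipping the sign of the word when the hub is $h_{i,-}$ produces a draw from $\mu_{u^i}$ that is independent of the sign of the hub. The whole stream can thus be generated from $N$ draws of $(1-p)\delta_*+p\mu_{u^i}$ and variables independent of $u^i$.

Suppose $N\le q/(p\lambda^2)$, and change the $q$ priors from $\Pi_0$ to $\Pi_1$ one at a time. By Lemma 3, the null and alternative laws of the data are within $1/10$ in total variation. A successful estimator requires them to differ by at least $1/3$. Hence
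$$N>\frac{q^2\tau}{2\lambda^2}\ge\frac{n^2H^4}{C\tau k^{20}\varepsilon^2}\ge\frac{n^2H^{7/2}}{\varepsilon^2(\ln n)^{21}}$$
for large $n$. ∎
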